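# Gaussian Cubature and the Minimax Rate of Over-Specified Tensor Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of clusters in tensor data is rarely known, and mixtures are often fitted with more components than can be clearly separated. We determine what this costs in the high-dimensional tensor normal mixture model. There are at most $K$ components, of which at least $K_0$ are well separated. The common separable covariance is unknown, and the discriminant tensors involve $s$ of the $p$ entries. We assume that $K$ and the tensor order are fixed, the weights are bounded below, the covariance is well conditioned, the discriminants are bounded, $s\ge K$ and $p\ge4K^2$. For $K>K_0$ and $n\ge s\log(ep/s)$, the minimax Wasserstein rate for the weights and discriminants is
$$\Big\{\frac{s\log(ep/s)}{n}\Big\}^{1/(2\ell+2)}+n^{-1/\{4(K-K_0)+2\}}.$$
Here $\ell$ is the highest degree of a positive cubature formula with $\lfloor K/K_0\rfloor$ nodes for the normal distribution on $\mathbb R^q$, and $q$ is the number of fibers along the longest mode. Without separation, the first exponent is $1/(4K)$ for vectors but $1/4$ for tensors with $q\ge K$. We also select the number of clusters and, when all clusters are separated, obtain excess clustering error $O\{s\log(ep/s)/n\}$ with that number unknown. The estimators are not claimed to run in polynomial time.

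**Keywords:** Clustering; Cubature; Kronecker Product Covariance; Minimax; Over-Specification; Tensor.

## 1 Introduction

Observations in imaging and genomics are often arrays, and the populations they come from are often heterogeneous. The tensor normal mixture model (TNMM) describes such data by a mixture of normal distributions with a common Kronecker product covariance. Mai, Zhang, Pan and Deng (2020) combined this model with sparsity of the discriminant tensors and proposed the DEEM algorithm. For two well separated clusters and a good initial value, they proved that its excess clustering error has the optimal order $s\log p/n$. Related models were studied by Cai, Zhang and Sun (2021) and Lyu and Xia (2022).

Mai et al. asked whether the slow rates known for over-specified mixtures persist for high-dimensional tensors. They also left open the selection of the number of clusters and the theory for more than two clusters. Their rate suggests a further question. It equals the rate that Cai, Ma and Zhang (2019) obtained for vectors with an unstructured covariance, so it shows no statistical gain from separability.

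For vectors with known covariance, over-specification is well understood. Following Chen (1995), Heinrich and Kahn (2018) found the univariate minimax rate $n^{-1/\{4(K-K_0)+2\}}$ for $K$ components near a mixture with $K_0$ components. Wu and Yang (2020) attained the optimal rates by the method of moments. They also showed that an unknown variance changes the global rate from $n^{-1/(4K-2)}$ to $n^{-1/(4K)}$. In dimension $p$ with known covariance, Doss, Wu, Yang and Zhou (2023) obtained $(p/n)^{1/4}+n^{-1/(4K-2)}$.

The closest recent work is Bui (2026), which gives sharp and much slower dimension-dependent rates for an unrestricted unknown common covariance. Two other recent preprints treat sparse mixtures (arXiv:2612.08610) and separation-dependent rates (arXiv:2612.46005). The latter observes that the smallest group of components controls the error in a shared covariance. These works concern vector data.

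We find the minimax rate for the sparse TNMM, for every fixed $K$ and $K_0$, under the boundedness and size conditions of Section 2.2. Let $q$ be the product of all dimensions except the largest. The exponent attached to the dimension is determined by a classical quantity of numerical analysis: how many moments of the $q$-variate normal distribution can be reproduced with $\lfloor K/K_0\rfloor$ points. The mode dimensions may be exponentially large in $n$, and the covariance factors need not be sparse. Three consequences follow.

1. If $K<(q+1)K_0$, the rate is the same as if the covariance were known.
2. From $K=(q+1)K_0$ onward, the dimension exponent falls in steps, one for each increase in cubature degree. Vectors form the extreme case $q=1$.
3. For $q\ge2$, the dimension-free term is always the known-covariance term. The loss from $4K-2$ to $4K$ is peculiar to $q=1$.

The dense vector case with $K_0=1$ is the counterpart of Bui's result, and we do not claim it as new.

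Several ingredients are borrowed. Estimating a subspace and then refitting in low dimension is the strategy of Doss et al. (2023). Squared vanishing polynomials were used to identify a variance by Lindsay (1989) and Wu and Yang (2020). Hiding a quadrature rule in an unknown direction is due to Diakonikolas, Kane and Stewart (2017); see also Diakonikolas, Kane, Pittas and Zarifis (2023). Ho and Nguyen (2016) found exponents defined by polynomial systems in location-scale mixtures. The new steps are the reduction of the tensor problem to cubature on the $q$ entries of one row, and a moment inequality showing that a covariance error shared by two directions does not slow the dimension-free rate.

We do not study the convergence of EM under over-specification (Dwivedi et al., 2020), or the sharp separation needed to estimate the order (Gassiat and Naulet, 2026).

Section 2 introduces the model and the cubature degree. Section 3 constructs the estimator, and Section 4 states the theorems. All proofs are in the Supplementary Materials, which follow the discussion.

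## 2 The Model

### 2.1 Notation and Preliminaries

Observations lie in $\mathbb R^{p_1\times\cdots\times p_M}$, where $p_1$ is the largest dimension. Put $p=\prod_mp_m$, $q_m=p/p_m$ and $q=q_1$. The mode-$m$ matricization of $\mathbf X$ is $\mathbf X_{(m)}$, and we identify $\mathbf X$ with the $p_1\times q$ matrix $\mathbf X_{(1)}$. For covariance factors $\Sigma_1,\dots,\Sigma_M$, write
$$\Psi=\Sigma_M\otimes\cdots\otimes\Sigma_2,\qquad\Sigma=\Psi\otimes\Sigma_1.$$
Thus $\Sigma$ acts on tensors by $\Sigma\mathbf B=\Sigma_1\mathbf B\Psi$. Vector data correspond to $M=1$, $q=1$ and $\Psi=1$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{op}$ for the operator norm. The Wasserstein distance $W_1(Q,Q')$ is the supremum of $\int f\,d(Q-Q')$ over 1-Lipschitz functions $f$. Two measures are *$\delta$-close to order $j$* if all their moments of total degree at most $j$ differ by at most $\delta$.

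### 2.2 The Over-Specified Mixture

We observe independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, where
$$\Pr(Y=k)=\pi_k,\qquad\operatorname{vec}(\mathbf X)\mid Y=k\ \sim\ N\{\operatorname{vec}(\boldsymbol\mu_k),\Sigma\}.$$
For identifiability, the $(1,1)$ entry of $\Sigma_m$ is 1 when $m\ge2$. Let $\theta$ collect the parameters, and define
$$\bar{\boldsymbol\mu}=E\mathbf X,\qquad\mathbf D_k=\boldsymbol\mu_k-\bar{\boldsymbol\mu},\qquad\mathbf B_k=\Sigma^{-1}\mathbf D_k.$$
The optimal clustering rule maximizes
$$\log\pi_k+\langle\mathbf B_k,\mathbf X-\bar{\boldsymbol\mu}\rangle-\tfrac12\langle\mathbf B_k,\Sigma\mathbf B_k\rangle.\tag{2.1}$$
The differences $\mathbf B_k-\mathbf B_1$ are the discriminant tensors of Mai et al. Components may nearly coincide, so our target is the measure
$$Q(\theta)=\sum_k\pi_k\delta_{\mathbf B_k}.$$
The total covariance is $T=\Sigma+L$, where $L=\sum_k\pi_k\operatorname{vec}(\mathbf D_k)\operatorname{vec}(\mathbf D_k)^\top$.

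Fix positive constants $c_\pi,C_0,C_b,\Delta_0$. The space $\Theta(K,K_0,s)$ consists of the models with at most $K$ components such that:

- $\pi_k\ge c_\pi$ and $\|\mathbf B_k\|\le C_b$ for all $k$;
- the eigenvalues of every $\Sigma_m$ lie in $[C_0^{-1},C_0]$;
- the $\mathbf B_k$ have a common support of size at most $s$;
- some $K_0$ components satisfy $\Delta_{kl}:=\langle\mathbf B_k-\mathbf B_l,\Sigma(\mathbf B_k-\mathbf B_l)\rangle\ge\Delta_0$ pairwise.

The last condition is empty when $K_0=1$. As in Heinrich and Kahn (2018), over-specification means $K>K_0$: the remaining components may be absent or arbitrarily close to others. Throughout we assume
$$K\ge2,\qquad1\le K_0\le K\le s\le p,\qquad p\ge4K^2,\qquad\delta_n:=\sqrt{s\log(ep/s)/n}\le1.\tag{2.2}$$

Constants $c,C$, the symbol $\lesssim$ and the word "bounded" refer to quantities that depend only on $K,M,c_\pi,C_0,C_b,\Delta_0$ and a fixed failure probability $\gamma\in(0,1)$.

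### 2.3 Hidden components and cubature

**Definition 1.** The *cubature degree* $\ell(k,q)$ is the largest $\ell$ for which some probability measure on $\mathbb R^q$ with at most $k$ atoms has the same moments as $N(0,I_q)$ through degree $\ell$.

To see why it matters, let $\mathbf a$ follow such a measure, with $\ell\ge2$, and let $\mathbf v\in\mathbb R^{p_1}$ be a unit vector. Take the mean $\tau\mathbf v\mathbf a^\top$, with $\Sigma_1=I-\tau^2\mathbf v\mathbf v^\top$ and $\Psi=I$. The mixture then has the moments of white noise through degree $\ell$, whatever $\mathbf v$ is. Separability forces the variance to drop in all $q$ entries of $\mathbf v^\top\mathbf X$ together, and the means must make up the loss in all of them.

The following values are classical (Stroud, 1971).

**Lemma 1.** We have $\ell(k,1)=2k-1$ and
$$\ell(k,q)=\begin{cases}1,&k\le q,\\2,&q<k<2q,\\3,&2q\le k<\binom{q+2}2.\end{cases}$$
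In general $t-1\le\ell(k,q)\le2t-1$, where $t$ is the least integer with $\binom{q+t}q>k$. In particular $\ell(k,q)\le2k-1$, and $\ell(k,q)$ has order $k^{1/q}$ for fixed $q$.

Our rate is
$$r_n(K,K_0)=\delta_n^{1/\alpha}+n^{-1/\{4(K-K_0)+2\}},\qquad\alpha=\begin{cases}1,&K=K_0,\\\ell(\lfloor K/K_0\rfloor,q)+1,&K>K_0.\end{cases}\tag{2.3}$$

## 3 The estimation procedure

The first two steps use half of the sample, and the third uses the other half. Each step selects a parameter that satisfies given constraints. For measurability, it is taken from a fixed countable dense set. If no such parameter exists, or if $\delta_n$ exceeds a small constant, we return the point mass at zero.

### 3.1 The short modes

All covariance factors except the longest can be estimated at a dimension-free rate without any clustering.

**Lemma 2.** There is an estimator $\widehat\Psi$ such that, for every $\theta\in\Theta(K,1,s)$, $\|\widehat\Psi-\Psi\|_{op}\lesssim n^{-1/2}$ with probability at least $1-\gamma$.

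The construction is in Section C. It uses the mode-wise second moments that also appear in the M-step of DEEM.

### 3.2 The discriminant subspace

Let $\mathcal N$ be the union of sufficiently fine constant-mesh nets of the unit spheres of all coordinate subspaces of dimension $\min(2Ks,p)$. Then $\log|\mathcal N|\lesssim s\log(ep/s)$.

For $\mathbf b\in\mathcal N$ and $2\le j\le2K$, let $m_j(\theta,\mathbf b)$ be the $j$th central moment of $\langle\mathbf b,\mathbf X\rangle$. It is the mean of $\prod_{i=1}^j\langle\mathbf b,\mathbf X_0-\mathbf X_i\rangle$ for independent copies $\mathbf X_0,\dots,\mathbf X_j$. This product has bounded variance. Median-of-means estimates $\widehat m_j(\mathbf b)$, computed from disjoint tuples, therefore all have error $O(\delta_n)$ with probability at least $1-\gamma$.

Choose $\theta'\in\Theta(K,K_0,s)$ such that
$$\max_{j,\mathbf b}|m_j(\theta',\mathbf b)-\widehat m_j(\mathbf b)|\le C\delta_n,\qquad\|\Psi'-\widehat\Psi\|_{op}\le Cn^{-1/2}.\tag{3.1}$$
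If $q\ge K$, let $\mathcal W_0$ be the span of the $\mathbf B_k'$. If $q<K$, let $V\subset\mathbb R^{p_1}$ be the span of all their columns, and let $\mathcal W_0$ consist of the matrices with columns in $V$. In both cases $\dim\mathcal W_0\le K^3$.

**Lemma 3.** For every $\theta\in\Theta(K,K_0,s)$, with probability at least $1-2\gamma$,
$$\max_k\operatorname{dist}(\mathbf B_k,\mathcal W_0)\lesssim\delta_n^{1/\alpha}.$$

### 3.3 The symmetrized refit

Projecting onto $\mathcal W_0$ could destroy the information carried by separability. We retain enough of it by enlarging the subspace.

Every $q\ge2$ is a sum of twos and threes, and the symmetric group $S_4$ has irreducible real representations of dimensions two and three. Hence there is a group $\Gamma$ of at most 24 orthogonal $q\times q$ matrices that leaves no line invariant. For $q=1$ take $\Gamma=\{1\}$. Let $\mathbf w_1,\dots,\mathbf w_d$ be an orthonormal basis of
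$$\widetilde{\mathcal W}=\operatorname{span}\{\mathbf B\Psi'^{1/2}O:\mathbf B\in\mathcal W_0,\ O\in\Gamma\},$$
and put $\mathbf v_j=\mathbf w_j\Psi'^{-1/2}$. Then $d\le24K^3$, and the span of the $\mathbf v_j$ contains $\mathcal W_0$. Right multiplication gives an orthogonal action of $\Gamma$ on $\widetilde{\mathcal W}\cong\mathbb R^d$.

**Algorithm 1.**

1. Compute $\widehat\Psi$.
2. Find $\theta'$ satisfying (3.1), and form $\mathbf v_1,\dots,\mathbf v_d$.
3. On the second half of the sample, compute the central moments of $\mathbf U=(\langle\mathbf v_j,\mathbf X\rangle)_{j\le d}$ through degree $2K$. Find a mixture $\widehat G*N(0,\widehat\Omega)$ that matches them within $Cn^{-1/2}$. Here $\widehat G$ is centered and has at most $K$ atoms, each of norm at most $C$ and weight at least $c_\pi$. The matrix $\widehat\Omega$ commutes with $\Gamma$ and has eigenvalues in $[C^{-1},C]$.
4. Output the image $\widehat Q$ of $\widehat G$ under $\mathbf z\mapsto\sum_j(\widehat\Omega^{-1}\mathbf z)_j\mathbf v_j$.

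If $d=0$, the output is the point mass at zero.

## 4 Theoretical studies

### 4.1 Comparison of moments

We begin with the low-dimensional result behind Steps 2 and 3. Call $G*N(0,\Omega)$ *regular* if its dimension is bounded, $G$ is centered with at most $K$ bounded atoms of weight at least $c_\pi$, and $\Omega$ and $\Omega^{-1}$ are bounded.

**Theorem 1.** Let $G*N(0,\Omega)$ and $G'*N(0,\Omega')$ be regular and $\delta$-close to order $2K$, with $\delta\le1$. Suppose that $G$ has $K_0$ atoms whose mutual distances are bounded below. Put $\mathcal E=W_1(G,G')+\|\Omega-\Omega'\|_{op}$.

1. We always have $\mathcal E\lesssim\delta^{1/(2K)}$.
2. If $K_0\ge2$, or if an eigenvalue of $\Omega-\Omega'$ of largest modulus has multiplicity at least two, then $\mathcal E\lesssim\delta^{1/\{2(K-K_0)+1\}}$.
3. Let $A$ be a bounded linear map into $\mathbb R^q$, where $q\le K$. Suppose that $A$ annihilates the atoms of $G'$, and that $A\Omega A^\top$ and $A\Omega'A^\top$ are multiples of $I_q$. Then every atom $\mathbf z$ of $G$ satisfies $\|A\mathbf z\|\lesssim\delta^{1/(\ell+1)}$, where $\ell=\ell(\lfloor K/K_0\rfloor,q)$.

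The symmetrization in Section 3.3 supplies the multiplicity required in part 2. Part 3 shows that approximate cubature is the only way for components to hide from the subspace estimate.

### 4.2 Main theorem

**Theorem 2.** Assume (2.2).

1. For every $\gamma\in(0,1)$ and every $\theta\in\Theta(K,K_0,s)$, Algorithm 1 with suitable constants satisfies
$$W_1\{\widehat Q,Q(\theta)\}\le C\,r_n(K,K_0)$$
with probability at least $1-3\gamma$.
2. Suppose that $C_0\ge2$, $C_b\ge1+K\sqrt{\Delta_0}$, and $c_\pi$ is at most a positive constant depending only on $K$. Then
$$\inf_{\widehat Q}\ \sup_{\theta\in\Theta(K,K_0,s)}\Pr\big[W_1\{\widehat Q,Q(\theta)\}\ge c\,r_n(K,K_0)\big]\ge\tfrac14.$$
If $K<(q+1)K_0$, this remains true when $\Sigma=I$ is known.

The conditions in part 2 only ensure that the parameter space contains the least favorable models. Table 1 lists the first few exponents.

| $\lfloor K/K_0\rfloor$ | 1 | 2 | 3 | 4 | 5 |
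|---|---|---|---|---|---|
| $q=1$ (vectors) | 1/4 | 1/8 | 1/12 | 1/16 | 1/20 |
| $q=2$ | 1/4 | 1/4 | 1/6 | 1/8 | 1/8 |
| $q=3$ | 1/4 | 1/4 | 1/4 | 1/6 | 1/6 |
| $q=4$ | 1/4 | 1/4 | 1/4 | 1/4 | 1/6 |
| $q\ge5$ | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |

*Table 1. The exponent of $s\log(ep/s)/n$ in the minimax rate when $K>K_0$.*

The theorem quantifies the value of the tensor form. Take $K_0=1$ and $q\ge K$. The sample size needed for a small error $\epsilon$ has order
$$s\log(ep/s)\,\epsilon^{-4}+\epsilon^{-(4K-2)}.$$
If the data are vectorized and the covariance is left unstructured, the case $M=1$ applies, and the order is $s\log(ep/s)\,\epsilon^{-4K}$. With separability the costs of dimension and over-specification add, whereas without it they multiply.

### 4.3 An unknown number of clusters

Let $R(\phi)$ be the error probability of a rule $\phi$ on a new observation, minimized over relabelings. Let $R(\mathrm{Opt})$ be the error of (2.1).

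**Theorem 3.** Assume (2.2), and let $\theta\in\Theta(K,1,s)$ have an unknown number $K^*\le K$ of components. For every $\gamma$, there are an estimator $\widehat K$ and a rule $\widehat\phi$ for which the following hold with probability at least $1-6\gamma$.

1. If $\|\mathbf B_k-\mathbf B_l\|>C\,r_n(K,1)$ for all $k\ne l$, then $\widehat K=K^*$.
2. If $\Delta_{kl}\ge\Delta_0$ for all $k\ne l$, then $R(\widehat\phi)-R(\mathrm{Opt})\lesssim s\log(ep/s)/n$.

Here $\Delta_0$ is any fixed positive number, and no initial value is required. The slow rates of Theorem 2 are thus caused by components that nearly coincide. They can be avoided when all components are separated.

## 5 Discussion

For well separated clusters, separability leaves the order of the estimation error unchanged. Under over-specification it can change the exponent, and the shape of the tensor enters that exponent through the single number $q$. A closed formula for the exponent in all cases would amount to solving the minimal positive cubature problem for the normal distribution. For given $(k,q)$, it is determined by finitely many polynomial equations and inequalities.

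Step 2 is a nonconvex search over sparse supports, and we do not know which of these rates can be attained in polynomial time. Our constants depend on $K$. The lower bound on the weights is used in a compactness argument, and we have not determined the rate without it.

## Supplementary Materials

In the upper bounds we may assume that $\delta$ or $\delta_n$ is below a small constant, because the losses are bounded.

### A. Polynomial lemmas

We use three standard facts about polynomials of bounded degree in boundedly many variables. Write $|f|$ for the norm of the coefficient vector.

**(P1)** Under any normal law, $\|f\|_4\lesssim\|f\|_2$ and $\|fh\|_2\asymp\|f\|_2\|h\|_2$. Also, the value of $f$ at the mean is $O(\|f\|_2)$.

**(P2)** If the mean is bounded and the covariance is at least $\eta I$, then $\|f\|_2^2\gtrsim\min(\eta,1)^{\deg f}|f|^2$.

**(P3)** Convolution with a centered normal law of bounded covariance acts on moments of bounded degree by a linear map that is bounded and has a bounded inverse.

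The first two follow by an affine change to the standard normal law and compactness in a finite-dimensional space. The map in (P3) is triangular with unit diagonal.

In Lemmas A.1 and A.2, $G$ and $G'$ are finitely supported probability measures on a bounded interval. We put $\nu=G'*N(0,\eta)$, with $\eta\ge0$ bounded, and $g(x)=\prod_j(x-x_j)$, where the $x_j$ are the atoms of $G$.

**Lemma A.1.** Suppose that $G$ has $k\le K$ atoms and is $\delta$-close to $\nu$ to order $2k$. Then $\eta\lesssim\delta^{1/k}$ and $W_1(G,G')\lesssim\delta^{1/(2k)}$. If the diameter of $\{x_j\}$ is bounded below, then
$$W_1(G,G')\lesssim\delta^{1/(2k-2)}+\sqrt\eta.$$

*Proof.* Since $g$ vanishes on the support of $G$, we have $\int g^2d\nu\lesssim\delta$. By (P2), $\eta^k\lesssim\delta$.

Next we use the Chebyshev–Markov–Stieltjes construction (Szegő, 1975). Fix a point $z\notin\{x_j\}$ of the interval. Let $P$ be the polynomial of degree at most $2k$ with
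$$P(z)=1,\qquad P(x_j)=1\{x_j<z\},\qquad P'(x_j)=0.$$
Then $P\ge1_{(-\infty,z]}$. Indeed, $P\equiv1$ if no atom exceeds $z$. Otherwise Rolle's theorem supplies $k-1$ zeros of $P'$ besides the $x_j$. These $2k-1$ zeros are simple and there are no others. Thus $P$ decreases from $z$ to the next atom, and its local minima are exactly the $x_j$.

Let $h(z)=\min\{1,\min_j|z-x_j|\}$. The polynomial $P$ interpolates a smooth step function whose $i$th derivative is $O\{h(z)^{-i}\}$. Newton's formula gives $|P|\lesssim h(z)^{-2k}$. Applying the same argument after reflection, we find that the distribution functions satisfy
$$|F_\nu(z)-F_G(z)|\lesssim\min\{1,\delta h(z)^{-2k}\}.$$
Integrate over the interval and use $W_1(\nu,G')\le\sqrt\eta$. This gives the first bound on $W_1$.

If the diameter is bounded below, the interpolation nodes have a gap of length bounded below, with atoms on both sides. Each side has at most $2k-1$ nodes, counted with multiplicity. Apply the recursion for divided differences to pairs of nodes on opposite sides. Every divided difference becomes a bounded combination of one-sided ones, whose orders are at most $2k-2$. Hence $|P|\lesssim h(z)^{-(2k-2)}$, and integration gives the last claim. ∎

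**Lemma A.2.** Suppose that $G$ has at most $K$ atoms and is $\delta$-close to $\nu$ to order $2K$. Partition the atoms of $G$ and $G'$ together into groups whose mutual distances are bounded below. Let $G_a,G_a'$ be the restrictions to group $a$, and let $\nu_a=G_a'*N(0,\eta)$. Then $G_a$ and $\nu_a$ are $O(\delta)$-close to order $2K$.

*Proof.* Factor $g=\prod_bg_b$ by groups. At the atoms of $G_b'$, the absolute value of $g/g_b$ is bounded below. Applying (P1) to each normal component gives
$$\int g_b^2\,d\nu_b\lesssim\int g^2\,d\nu_b\lesssim\delta.$$

Fix $0\le j\le2K$. Let $\chi$ be a smooth function with bounded derivatives that equals one near group $a$ and zero near the other groups. Let $P$ be the Hermite interpolant of $\chi(x)x^j$ with double nodes at the atoms of $G$. It has bounded coefficients and degree less than $2K$.

We can write $P-x^j=g_a^2h_a$, and $P=g_b^2h_b$ for $b\ne a$, where all the $h_b$ have bounded coefficients. Therefore
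$$\int x^j\,d(\nu_a-G_a)=\int P\,d(\nu-G)-\sum_b\int g_b^2h_b\,d\nu_b.$$
The first term is $O(\delta)$ by assumption. The others are $O(\delta)$ by Cauchy–Schwarz and (P1). ∎

The next lemma is where a second direction saves one moment.

**Lemma A.3.** Let $G,G'$ be probability measures on $\mathbb R^2$, each with at most $K$ bounded atoms of weight at least $c_\pi$. Suppose that $|y-y'|\le C_*|x-x'|$ for any two of their atoms $(x,y)$ and $(x',y')$, where $C_*\ge1$ is bounded. Let $\nu=G'*N(0,H)$, with $\frac\eta2I\preceq H\preceq2\eta I$. If $G$ and $\nu$ are $\delta$-close to order $2K-1$, then the first marginals satisfy $W_1(G_x,G_x')\lesssim\delta^{1/(2K-1)}$.

*Proof.* Let $r$ be the diameter of the first coordinates of all the atoms; we may assume $r>0$. Translate an atom of $G$ to the origin and divide both coordinates by $r$, keeping the same notation. The atoms remain bounded, and the moment error becomes at most $\delta_*=C\delta r^{-(2K-1)}$. It suffices to prove the bound $C\delta_*^{1/(2K-1)}$ at this scale. This is trivial unless $\delta_*$ is small.

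Every polynomial $f$ of degree at most $K-1$ that vanishes on the support of $G$ satisfies
$$\int f^2d\nu\lesssim\delta_*|f|^2.\tag{A.1}$$
A nonzero such polynomial exists because $K(K+1)/2>K$. By (P2), $\eta\lesssim\delta_*^{1/(K-1)}$.

Let $(x_j,y_j)$, $j\le k$, be the atoms of $G$, and let $g=\prod_j(x-x_j)$. We claim that
$$\int g^2d\nu\lesssim\delta_*.\tag{A.2}$$
For $k<K$ this is (A.1). For $k=K$, write the polynomial interpolating the first $m+1$ atoms in Newton form:
$$\varphi_m(x)=\sum_{i=0}^ma_i\prod_{j\le i}(x-x_j),\qquad0\le m\le K-1.$$
We have $|a_0|,|a_1|\le C_*$. There are two cases.

*Case 1: all $|a_i|\le C_*$.* Apply (A.1) to $y-\varphi_{K-1}(x)$. In each normal component, the conditional variance of $y$ given $x$ is at least $\eta/2$. Thus $\eta\lesssim\delta_*$.

Let $\tilde g(x)$ be monic of degree $K$, with bounded coefficients, and vanish at the atoms of $G'$. The polynomial $g^2-g\tilde g$ has degree at most $2K-1$ and vanishes on the support of $G$, so its $\nu$-integral is $O(\delta_*)$. Taylor expansion at the atoms of $G'$ gives $\int g\tilde g\,d\nu=O(\eta)$. This proves (A.2).

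*Case 2: the largest $|a_m|$ exceeds $C_*$.* Then $m\ge2$. The polynomial
$$f=a_m^{-1}\{\varphi_m(x)-y\}\prod_{j=m+2}^K(x-x_j)$$
has bounded coefficients and vanishes on the support of $G$. It equals $x^{K-1}$ plus terms of lower total degree. Hence (A.1) applies to both $f$ and $g-xf$. By (P1), $\int x^2f^2d\nu\lesssim\int f^2d\nu$, and (A.2) follows.

Since $g^2$ is monic, (A.2) shows that $G_x$ and $\nu_x$ are $O(\delta_*)$-close to order $2k$. By (P1) and the bound on the weights, it also gives $g(x')^2\lesssim\delta_*$ at each atom of $G_x'$. Each such atom is therefore within $1/4$ of some $x_j$, so $\{x_j\}$ has diameter at least $1/2$. The last part of Lemma A.1 now yields
$$W_1(G_x,G_x')\lesssim\delta_*^{1/(2K-2)}\le\delta_*^{1/(2K-1)}.\qquad∎$$

### B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $\binom{q+t}q>k$, a nonzero polynomial of degree at most $t$ vanishes at all the nodes. Its square shows that $\ell\le2t-1$. Tchakaloff's theorem (Bayer and Teichmann, 2006) provides a positive formula of degree $j$ with at most $\binom{q+j}q$ nodes, so $\ell\ge t-1$.

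Gauss–Hermite quadrature settles $q=1$. The origin, a scaled regular simplex, and the points $\pm\sqrt q\,\mathbf e_i$ give degrees 1, 2 and 3.

It remains to see that degree 3 requires $2q$ nodes. In $L^2$ of such a formula, the linear forms span a space of dimension $q$. Multiply this space by a linear form that vanishes at no nonzero node. The image has dimension $q$, and it is orthogonal to the original space because third moments vanish. ∎

**Proof of Theorem 1.** Call a unit vector $\mathbf u$ *generic* if $|\langle\mathbf u,\mathbf z-\mathbf z'\rangle|\ge c\|\mathbf z-\mathbf z'\|$ for all atoms $\mathbf z,\mathbf z'$ of the two measures. For small $c$, every spherical cap of radius $1/10$ contains a generic vector, since the excluded slabs have small total measure. For generic $\mathbf u$, the projected measures satisfy $W_1(G,G')\lesssim W_1(G_{\mathbf u},G'_{\mathbf u})$.

*Localization.* Link atoms whose distance is below a small constant, and call the connected components groups. There are at least $K_0$ groups. They remain separated after projection on any direction in a small cap around a generic vector.

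In each such direction, remove the smaller of the two normal variances by (P3), apply Lemma A.2, and restore that variance. A homogeneous polynomial is controlled by its values on a cap of fixed radius. We conclude that, for every group $a$,
$$G_a*N(0,\Omega)\ \text{ and }\ G_a'*N(0,\Omega')\ \text{ are $O(\delta)$-close to order }2K.\tag{B.1}$$
In particular their masses differ by $O(\delta)$. Since the weights are at least $c_\pi$, every group contains atoms of both measures, and (B.1) survives normalization of the masses. Each measure then has at most $\kappa=K-K_0+1$ atoms in any group.

*Part 1.* Exchange the two mixtures if necessary, so that $\eta=\|\Omega'-\Omega\|_{op}$ is an eigenvalue of $\Omega'-\Omega$, with unit eigenvector $\mathbf e_1$. The conclusions of the localization are symmetric, so this is harmless. Choose a generic $\mathbf u$ within $1/10$ of $\mathbf e_1$. Then $\mathbf u^\top(\Omega'-\Omega)\mathbf u\ge0.98\eta$. Apply (P3) and Lemma A.1 along $\mathbf u$.

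*Part 2 when $K_0\ge2$.* Use the same $\mathbf u$. If every group has at most $\kappa-1$ atoms of $G$, Lemma A.1 applied to each group gives $\mathcal E\lesssim\delta^{1/(2\kappa-2)}$.

Otherwise one group has $\kappa$ atoms of $G$, and every other group has one. Lemma A.1 on one of the latter gives $\eta\lesssim\delta$. In each group, the normalized projected mixing measures are therefore $O(\delta)$-close to order $2K$. Wu and Yang (2020, Proposition 1) show that two probability measures on a bounded interval, each with at most $\kappa$ atoms, that are $\delta$-close to order $2\kappa-1$ are within $O(\delta^{1/(2\kappa-1)})$ in $W_1$. Summing over groups proves the claim.

*Part 2 when $K_0=1$.* Let $\mathbf e_2\perp\mathbf e_1$ be a second unit eigenvector for $\eta$. Under the map $\mathbf z\mapsto(\mathbf u^\top\mathbf z,\mathbf e_2^\top\mathbf z)$, the covariance difference lies between $\frac\eta2I$ and $2\eta I$. Lemma A.3 bounds $W_1$, and Lemma A.1 gives $\eta\lesssim\delta^{1/K}$.

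*Part 3.* Return to the original order of the mixtures, and write $A(\Omega'-\Omega)A^\top=\eta I_q$. Comparing second moments gives
$$\int(A\mathbf z)(A\mathbf z)^\top dG=\eta I_q+O(\delta).$$
As $\ell\ge1$, it suffices to show that $\eta\lesssim\delta^{2/(\ell+1)}$ when $\eta>0$.

Some group has at most $k=\lfloor K/K_0\rfloor$ atoms of $G$. Normalize the restriction of $G$ to this group, and let $F$ be its image under $\eta^{-1/2}A$. By (B.1) and (P3), $F$ is $O(\delta\eta^{-(\ell+1)/2})$-close to $N(0,I_q)$ to order $\ell+1\le2K$.

This discrepancy is bounded below. Otherwise there would be a sequence of measures, each with at most $k$ atoms of weight at least $c_\pi$, whose moments through degree $\ell+1\ge2$ converge to the normal moments. Their atoms would be bounded. A subsequential limit would then be a cubature formula of degree $\ell+1$, contrary to the definition of $\ell$. Hence $\eta^{(\ell+1)/2}\lesssim\delta$. ∎

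### C. Proof of Lemma 2

We first record a deterministic fact. Suppose that two models with at most $K$ components and well-conditioned factors satisfy $\|T-T'\|_{op}\le\epsilon$.

**(C.1)** If $q_m\ge2K-1$, then $\Sigma_m$ and $\Sigma_m'$ are proportional up to an error $O(\epsilon)$. If this condition holds for every mode, then $\|\Sigma-\Sigma'\|_{op}\lesssim\epsilon$.

To prove it, note that $L-L'$ has rank at most $2K-2$. By Weyl's inequality, all but $2K-2$ eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ equal $1+O(\epsilon)$. These eigenvalues form an array $\prod_m\lambda_{m,j_m}$, where the $\lambda_{m,j}$ are the eigenvalues of $\Sigma_m'^{-1/2}\Sigma_m\Sigma_m'^{-1/2}$. One of the $q_m$ mode-$m$ fibers contains no exception, so the $\lambda_{m,j}$ agree up to $O(\epsilon)$. If this holds for all modes, all entries of the array agree up to $O(\epsilon)$, and hence all equal $1+O(\epsilon)$.

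There is nothing to estimate when $q=1$.

If $2\le q<2K$, then $p_1>2K$ by (2.2). The first $2K$ rows of $\mathbf X$ form a matrix normal mixture of bounded dimension. Choose a model whose total covariance on these rows is within $Cn^{-1/2}$ of the sample covariance. Apply (C.1) to the factor $\Psi$, which has $2K$ fibers here, and use $\Psi_{11}=1$.

Now let $q\ge2K$, so that $q_m\ge2K$ for all $m$. Form the $n'\asymp n$ differences $\mathbf Z_i=(\mathbf X_{2i}-\mathbf X_{2i-1})/\sqrt2$. They are sub-Gaussian with covariance $T$. If $p\le n$, their empirical second moment estimates $T$ within $C\sqrt{p/n}$ in operator norm. For $m\ge2$ put
$$\widehat S_m=\frac1{n'q_m}\sum_i\mathbf Z_{i(m)}\mathbf Z_{i(m)}^\top,\qquad S_m(\theta)=E\widehat S_m=c_m\Sigma_m+q_m^{-1}\operatorname{tr}_{-m}L.$$
Here $c_m\asymp1$, and $\operatorname{tr}_{-m}$ is the partial trace over the other modes.

Each $\mathbf Z_i$ is the sum of a normal tensor and an independent tensor of bounded norm. By Bernstein's inequality and a net, the purely normal part of $\widehat S_m$ has operator-norm error $O(\sqrt{p_m/(nq_m)})$. The remaining parts have mean squared Euclidean error $O\{p_m/(nq_m^2)\}$. Since $p_m\le q_m$ for $m\ge2$, we get $\|\widehat S_m-S_m(\theta)\|_{op}\lesssim n^{-1/2}$. With suitable constants, all these bounds hold with probability at least $1-\gamma$.

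Choose a model $\theta'$ that satisfies the same bounds, and let $\widehat\Psi$ be its factor. By (C.1) if $p\le n$, and by boundedness if $p>n$, we have $\|L-L'\|_{op}\lesssim\sqrt{p/n}$. This difference has bounded rank, and partial traces contract the nuclear norm. Since $q_m\ge\sqrt p$ for $m\ge2$,
$$\|c_m\Sigma_m-c_m'\Sigma_m'\|_{op}\lesssim n^{-1/2}+q_m^{-1}\sqrt{p/n}\lesssim n^{-1/2}.$$
Divide by the $(1,1)$ entries and take the Kronecker product. ∎

### D. Proof of Lemma 3

With probability at least $1-2\gamma$, the true parameter satisfies (3.1) with slack. On that event $\|\Psi-\Psi'\|_{op}\lesssim n^{-1/2}\le\delta_n$. The supremum of a homogeneous polynomial over a sphere is at most twice its maximum over a fine enough net. Hence, for every unit $\mathbf b$ with at most $2Ks$ nonzero entries,
$$|m_j(\theta,\mathbf b)-m_j(\theta',\mathbf b)|\lesssim\delta_n,\qquad j\le2K.\tag{D.1}$$
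Let $\mathcal S$ be the union of the two supports, and let $\mathcal R$ be the set of rows that meet it. Both have at most $2s$ elements.

We will project $\mathbf X-E\mathbf X$ orthogonally onto subspaces of bounded dimension that contain the $\mathbf B_k$. Such a projection is a regular mixture. Its means $\mathbf z_k$ and covariance $\Omega$ satisfy $\mathbf z_k=\Omega\mathbf B_k$, so the $K_0$ separated components remain separated.

**The case $K=K_0$.** Project both models onto the span of all the $\mathbf B_k$ and $\mathbf B_k'$. Theorem 1(2) gives $\mathcal E\lesssim\delta_n$. The $K$ true atoms are separated and have weights bounded below. After relabeling, therefore,
$$|\pi_k-\pi_k'|+\|\mathbf B_k-\mathbf B_k'\|+|\langle\mathbf B_k,\Sigma\mathbf B_k\rangle-\langle\mathbf B_k',\Sigma'\mathbf B_k'\rangle|\lesssim\delta_n.\tag{D.2}$$
This proves the lemma in this case.

**The case $K>K_0$.** Let $\mathcal J=\mathcal S$ if $q\ge K$. If $q<K$, let $\mathcal J$ consist of all entries in the rows $\mathcal R$. A subscript $\mathcal J$ denotes restriction to these coordinates. The discriminants and $\mathcal W_0$ are supported in $\mathcal J$, so $\mathbf D_{k,\mathcal J}=\Sigma_{\mathcal J}\mathbf B_k$, and likewise for $\theta'$. By (D.1), $\|T_{\mathcal J}-T_{\mathcal J}'\|_{op}\lesssim\delta_n$. We first show that
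$$\operatorname{dist}(\mathbf D_{k,\mathcal J},\Sigma_{\mathcal J}'\mathcal W_0)\lesssim\delta_n^{1/\alpha}.\tag{D.3}$$

Suppose that $q\ge K$, so that $\alpha=2$. For a unit vector $\mathbf u$ supported in $\mathcal R$, compare the two total covariances of the first $K$ entries of $\mathbf u^\top\mathbf X$. Each between-cluster part is positive semidefinite and has rank at most $K-1$. Evaluating at a null vector of each in turn gives $|\mathbf u^\top(\Sigma_1-\Sigma_1')\mathbf u|\lesssim\delta_n$.

It follows that $\|\Sigma_{\mathcal J}-\Sigma_{\mathcal J}'\|_{op}\lesssim\delta_n$, and so $\|L_{\mathcal J}-L_{\mathcal J}'\|_{op}\lesssim\delta_n$. The range of $L_{\mathcal J}'$ is $\Sigma_{\mathcal J}'\mathcal W_0$. Any unit $\mathbf b$ orthogonal to this range satisfies $c_\pi\langle\mathbf b,\mathbf D_{k,\mathcal J}\rangle^2\lesssim\delta_n$, which proves (D.3).

Suppose that $q<K$. Then $\Sigma_{\mathcal J}'\mathcal W_0$ consists of the matrices with columns in $\Sigma_{1,\mathcal R}'V$. Let $\mathbf u\in\mathbb R^{\mathcal R}$ be a unit vector orthogonal to that space, so that $\mathbf u^\top\mathbf D_k'=0$ for all $k$.

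Replace $\Psi'$ by $\Psi$ in the noise of the second model, keeping its means. This changes the moments in (D.1) by $O(\delta_n)$. Project both models onto the span of the $\mathbf B_k$ and the matrices $\mathbf u\mathbf a^\top$, $\mathbf a\in\mathbb R^q$. Theorem 1(3) applies to the map $\mathbf X\mapsto\mathbf u^\top\mathbf X\Psi^{-1/2}$ and gives $\|\mathbf u^\top\mathbf D_k\|\lesssim\delta_n^{1/\alpha}$. There are fewer than $K$ columns, so (D.3) follows.

It remains to pass from the means to the discriminants. In both cases the range of $L_{\mathcal J}'$ lies in $\Sigma_{\mathcal J}'\mathcal W_0$. Counting dimensions gives $T_{\mathcal J}'\mathcal W_0=\Sigma_{\mathcal J}'\mathcal W_0$. Also
$$T_{\mathcal J}\mathbf B_k=\mathbf D_{k,\mathcal J}+\sum_l\pi_l\langle\mathbf D_l,\mathbf B_k\rangle\mathbf D_{l,\mathcal J}$$
is a bounded combination of the $\mathbf D_{l,\mathcal J}$. By (D.3), $T_{\mathcal J}'\mathbf B_k$ is within $O(\delta_n^{1/\alpha})$ of $T_{\mathcal J}'\mathcal W_0$. Apply the bounded inverse of $T_{\mathcal J}'$. ∎

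### E. Proof of Theorem 2

**Upper bound.** Condition on the first half of the sample, on the event of Section D. The centered vector $\mathbf U-E\mathbf U$ is a regular mixture $G*N(0,\Omega)$, with atoms $\mathbf z_k=(\langle\mathbf v_j,\Sigma\mathbf B_k\rangle)_j$ and $\Omega_{jl}=\langle\mathbf v_j,\Sigma\mathbf v_l\rangle$.

The tensor $\sum_j(\Omega^{-1}\mathbf z_k)_j\mathbf v_j$ is the $\Sigma$-orthogonal projection of $\mathbf B_k$ onto the span of the $\mathbf v_j$. By Lemma 3 it is within $O(\delta_n^{1/\alpha})$ of $\mathbf B_k$. In particular $G$ has $K_0$ separated atoms, and
$$W_1\{\widehat Q,Q(\theta)\}\lesssim\delta_n^{1/\alpha}+W_1(\widehat G,G)+\|\widehat\Omega-\Omega\|_{op}.\tag{E.1}$$

Put $\Omega^\circ_{jl}=\operatorname{tr}(\mathbf w_j^\top\Sigma_1\mathbf w_l)$. This matrix commutes with $\Gamma$. Since $\|\Psi-\Psi'\|_{op}\lesssim n^{-1/2}$, we have $\|\Omega-\Omega^\circ\|_{op}\lesssim n^{-1/2}$. Thus, with conditional probability at least $1-\gamma$, the pair $(G,\Omega^\circ)$ is feasible in Step 3. The fitted mixture is then $O(n^{-1/2})$-close to $G*N(0,\Omega^\circ)$ to order $2K$.

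If $q\ge2$, the action of $\Gamma$ on $\widetilde{\mathcal W}$ has no invariant line. Indeed, a nonzero row of a matrix spanning such a line would span an invariant line in $\mathbb R^q$. Every eigenspace of $\widehat\Omega-\Omega^\circ$ is invariant, so it has dimension at least two.

Theorem 1(2) therefore applies whenever $q\ge2$ or $K_0\ge2$. It bounds the last two terms of (E.1) by $Cn^{-1/\{4(K-K_0)+2\}}$. If $q=K_0=1$, then $\alpha=2K$, and Theorem 1(1) bounds them by $Cn^{-1/(4K)}\lesssim\delta_n^{1/\alpha}$.

**Lower bound: the first term.** Let $P_0$ have $\Sigma=I$ and $K_0$ equally likely means $j\sqrt{\Delta_0}\,\mathbf E$, for $0\le j<K_0$. Here $\mathbf E$ is the indicator of entry $(1,1)$. For small $\tau>0$ we perturb $P_0$ as follows.

- *If $\alpha=1$,* move one mean by $\tau\mathbf b$, where $\mathbf b\perp\mathbf E$ is a unit tensor with at most $s-1$ nonzero entries. By convexity, the Kullback–Leibler divergence from $P_0$ is at most $\tau^2/2$.
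- *If $\alpha=2$,* split one component into two halves displaced by $\pm\tau\mathbf b$. The divergence is at most $\cosh(\tau^2)-1$.
- *If $\alpha\ge3$,* then $q<\lfloor K/K_0\rfloor$. Fix a cubature formula of degree $\ell=\alpha-1$ with at most $\lfloor K/K_0\rfloor$ nodes, and draw $\mathbf a$ from it independently of $j$. Add $\tau\mathbf v\mathbf a^\top$ to the mean, and set $\Sigma_1=I-\tau^2\mathbf v\mathbf v^\top$. Here $\mathbf v$ is a unit vector with $v_1=0$ and at most $\lfloor(s-1)/q\rfloor\ge1$ nonzero entries.

In the third construction there are at most $K$ components, and the discriminants change by $\tau(1-\tau^2)^{-1}\mathbf v\mathbf a^\top$. The only change in the distribution is in $\mathbf v^\top\mathbf X$. This vector is independent of the rest of $\mathbf X$ and has the law of $\tau\mathbf a+\sqrt{1-\tau^2}\,N(0,I_q)$. In terms of the orthonormal Hermite polynomials $h_\beta$, its chi-square divergence from $N(0,I_q)$ is
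$$\sum_{|\beta|>\ell}\tau^{2|\beta|}\{Eh_\beta(\mathbf a)\}^2.$$
The series is finite at $\tau=1/2$, so it is $O(\tau^{2\alpha})$ for $\tau\le1/2$.

Thus the divergence is $O(\tau^{2\alpha})$ in all three cases. Only finitely many cubature formulas are needed for a given $K$. Under the stated conditions, all these models belong to $\Theta(K,K_0,s)$ when $\tau$ is small.

The sparse Varshamov–Gilbert bound provides $N\ge4$ choices of $\mathbf b$ or $\mathbf v$ whose pairwise inner products lie in $[0,3/4]$, with $\log N\gtrsim s\log(ep/s)$. When that bound gives fewer than four vectors, coordinate vectors suffice. The resulting measures $Q$ are at mutual $W_1$ distance at least $c\tau$. To see this, integrate against one of them the distance to the span of the atoms of the other.

Take $\tau=c\delta_n^{1/\alpha}$, so that the $n$-sample divergences from $P_0$ are at most $(\log N)/4$. Fano's inequality (Tsybakov, 2009) then gives an error probability of at least $1-1/4-\log2/\log N\ge1/4$.

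**Lower bound: the second term.** This is the two-point argument of Heinrich and Kahn (2018) and Wu and Yang (2020). Let $\kappa=K-K_0+1$, and place mass $2^{2-2\kappa}\binom{2\kappa-1}i$ at $i\tau$ for $0\le i\le2\kappa-1$. The even indices and the odd indices give two probability measures. Each has $\kappa$ atoms, and their moments $m_j,m_j'$ agree for $j\le2\kappa-2$.

Use each measure to displace the last mean of $P_0$ along $\mathbf E$. The two measures $Q$ are at distance at least $c\tau$. For $\kappa\ge2$ this holds because the centerings agree and the displaced atoms interlace. For $\kappa=1$, centering moves the other atoms by $\tau/K_0$.

Translate so that the second displacement law has mean zero. By Jensen's inequality, its convolution with $N(0,1)$ has density at least a constant times the standard normal density. A Hermite expansion bounds the chi-square divergence between the two convolutions by
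$$C\sum_{j\ge2\kappa-1}\frac{(m_j-m_j')^2}{j!}\lesssim\tau^{4\kappa-2}.$$
By convexity, the same bound holds for the Kullback–Leibler divergence between the full models. With $\tau=cn^{-1/(4\kappa-2)}$, the $n$-sample total variation is at most $1/2$. Le Cam's inequality gives an error probability of at least $1/4$.

The larger of the two terms is at least $r_n(K,K_0)/2$. Finally, $K<(q+1)K_0$ implies $\alpha\le2$, and in that case every model used has $\Sigma=I$. ∎

### F. Proof of Theorem 3

Run Algorithm 1 with $K_0=1$. Both $\widehat Q$ and $Q(\theta)$ have weights at least $c_\pi$. By Theorem 2, their supports are within Hausdorff distance $h=Cr_n(K,1)/c_\pi$. Link the atoms of $\widehat Q$ that are at distance at most $2h$, and let $\widehat K$ be the number of connected components. If the true atoms are more than $4h$ apart, then $\widehat K=K^*$. This proves part 1.

For part 2 we may assume that $\delta_n$ is small, so that part 1 applies. If $\widehat K=1$, use the constant rule. Otherwise solve (3.1) with both $K$ and $K_0$ equal to $\widehat K$. Define $\widehat\phi$ by inserting $\theta'$ and the sample mean $\bar{\mathbf X}$ into (2.1).

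With the stated probability, (D.2) holds, and $|\langle\mathbf b,\bar{\mathbf X}-\bar{\boldsymbol\mu}\rangle|\lesssim\delta_n$ for all $s$-sparse unit $\mathbf b$. Let $f_{kl}$ be the difference between the true scores (2.1) of components $k$ and $l$, and let $\widehat f_{kl}$ be its estimate. The posterior probabilities of $k$ and $l$ differ by at most $|f_{kl}|$. Hence
$$R(\widehat\phi)-R(\mathrm{Opt})\le\sum_{k\ne l}E\big[\,|f_{kl}|\,1\{|f_{kl}|\le|\widehat f_{kl}-f_{kl}|\}\big],$$
where the expectation is over the new observation.

Within any component, $f_{kl}$ is normal with variance $\Delta_{kl}\ge\Delta_0$, so its density is bounded. Normal regression gives $\widehat f_{kl}-f_{kl}=af_{kl}+e$, where $e$ is independent of $f_{kl}$ and $a^2+Ee^2\lesssim\delta_n^2$. Since $|a|\le1/2$, the event in the indicator implies $|f_{kl}|\le2|e|$. Each expectation is therefore $O(Ee^2)=O(\delta_n^2)$. ∎
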